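\documentclass[letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp Rates for Multi-Point Derivative Free Play\\ in Stochastic Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The work of Drusvyatskiy, Fazel, and Ratliff~\cite{dfr} on one-point derivative free play in strongly monotone games leaves open what two or more evaluations can achieve, and how much coordination they require. We settle this for games with random Lipschitz costs, when each batch of $k\ge2$ evaluations shares its randomness and the partial gradients obey known second moment bounds. As $\varepsilon\to0$, the minimax number of batches needed to reach expected squared distance $\varepsilon$ from the equilibrium is $(1+o(1))\Gamma_k/(\alpha^2\varepsilon)$. Here $\alpha$ is the modulus of monotonicity, and $\Gamma_k$ is given by a variational formula in the dimensions and the moment bounds. The lower bound applies to a central planner who sees all costs, and gradient play with a timetable drawn in advance attains it. With two evaluations, the single player efficiency is attainable if and only if the digraph of externalities is acyclic. For networks of $n$ scalar players with equally strong externalities, we prove two more statements for every $\gamma\in(0,1)$. No polynomial time method is always within a factor $n^{1-\gamma}$ of the two-point optimum, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. And on some networks, a batch size depending only on $\gamma$ is $n^{1-\gamma}$ times more efficient than batches of two.
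\end{abstract}

\section{Introduction}

Many problems in machine learning, economics, and control involve several decision makers, each of whom minimizes a cost that depends on the choices of all. Examples include firms that set prices and learners whose data react to every deployed model~\cite{narang}. When the game is strongly monotone, it has a unique Nash equilibrium, and stochastic gradient play finds it. Often, however, a player sees only the costs she incurs and must infer her gradient from them.

For a single decision maker, this kind of feedback is well understood. With one noisy evaluation at a time~\cite{fkm}, smooth and strongly convex problems in dimension $d$ need on the order of $d^2/\varepsilon^2$ evaluations~\cite{adx,shamir13}. The picture changes when two evaluations share the same randomness, since their difference cancels most of the noise~\cite{adx,ns}. Duchi, Jordan, Wainwright, and Wibisono~\cite{djww} showed that two-point methods for convex problems need only about $d$ times as many samples as gradient methods, and that this factor is unavoidable. Shamir~\cite{shamir17} removed a remaining logarithm for nonsmooth losses.

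In games, Bravo, Leslie, and Mertikopoulos~\cite{blm} analyzed one-point play and conjectured that it can match the single player rate. Drusvyatskiy, Fazel, and Ratliff~\cite{dfr} obtained the conjectured order $1/\varepsilon^2$ by viewing the method as stochastic gradient play on a smoothed game; see also Ba, Lin, Zhang, and Zhou~\cite{blzz}. The paper~\cite{dfr} ends by asking for the benefits of two-point and multi-point estimates in games, and in particular for a counterpart of~\cite{djww}. It also identifies the obstacle. A difference of two costs reflects the moves of all players, so a player seems to need the others to hold still while she experiments. Tatarenko and Kamgarpour~\cite{tk22,tk23} have since obtained the order $1/\varepsilon$ from two-point feedback. We are not aware of an earlier lower bound for multi-point feedback that depends on how the players interact.

In this paper, we determine the cost of this obstacle. In the model of Section~\ref{sec:setup}, we find the minimax complexity of $k$-point play for every $k\ge2$, including its leading constant (Theorem~\ref{thm:main}). The answer shows that games with multi-point feedback differ from optimization in several ways.
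\begin{itemize}[itemsep=1pt]
\item Two-point play is as efficient as separate optimization by each player exactly when the externalities contain no directed cycle. Otherwise it can be slower by a factor as large as the number of players $n$, however the players cooperate (Corollary~\ref{cor:two}).
\item Asking the others to hold still can waste a factor $n$, and a common query radius can waste a factor $n/2$. Drawing radii independently from fixed laws can waste a factor of order $n/\log n$ (Corollary~\ref{cor:coord}). In a network of scalar players with equally strong externalities, the optimal scheme lets an acyclic set of players experiment at once, on widely separated scales.
\item For such networks, and any $\gamma\in(0,1)$, no polynomial time method is always within a factor $n^{1-\gamma}$ of the two-point minimax error, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem~\ref{thm:hard}).
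\item For a single player, $k$ evaluations improve the leading constant by at most a factor $k-1$ over two. On some networks, they improve it by a factor $n^{1-\gamma}$, with $k$ depending only on $\gamma$ (Theorem~\ref{thm:gap}). For networks of scalar players the factor never exceeds $n$.
\end{itemize}

Related ideas appear in other fields. Graph coloring is the classical way to share finite differences among the columns of a sparse Jacobian~\cite{cpr,cm}. For $k=2$, our constant is built from the signal-to-interference ratios of wireless power control, a problem whose hardness is also tied to independent sets~\cite{lz}. For larger $k$, the players cancel one another by low rank matrices, as in index coding and interference alignment~\cite{bbjk,jafar,ls}. We credit the tools in the proofs where they are used.

\section{Problem Setup and Algorithm}\label{sec:setup}

We consider $n$ players with strategy sets $\X_i\subset\R^{d_i}$. Write $\X=\X_1\times\cdots\times\X_n$ and $d=\sum_id_i$, and let $\BB$ be the unit ball of $\R^d$. The cost $F_i(x,\xi)$ of player $i$ depends on the profile $x\in\X$ and on a random scenario $\xi$. She wishes to solve
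\[
\min_{x_i\in\X_i} f_i(x_i,x_{-i}),\qquad\text{where}\quad f_i(x):=\E F_i(x,\xi).
\]
A Nash equilibrium is a profile that solves all $n$ problems at once. The symbol $\nabla_j$ denotes the gradient in $x_j$. The symbol $\partial_if_i(x)$ denotes the subdifferential at $x_i$ of $f_i(\cdot,x_{-i})$, extended by $+\infty$ outside $\X_i$.

\begin{assumption}[Standing]\label{ass}
{\rm We are given the sets $\X_i$ and constants $\alpha,r,R>0$, $\sigma_{ij}\ge0$, and $B$, with $\sigma_{ii}>0$ and $B\ge\alpha^2/\min_i\sigma_{ii}^2$. The following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=4pt]
\item Each $\X_i$ is closed and convex, and $r\BB\subseteq\X\subseteq R\BB$.
\item Each $F_i$ is measurable, integrable in $\xi$, and Lipschitz in $x\in\X$ with a square integrable constant.
\item Each $f_i$ is convex in $x_i$, and the map $g=\partial_1f_1\times\cdots\times\partial_nf_n$ is $\alpha$-strongly monotone:
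\[
\la v-v',x-x'\ra\ge\alpha\|x-x'\|^2\qquad\text{for all } v\in g(x),\ v'\in g(x').
\]
\item If $x^\star$ is the Nash equilibrium, then for all $i,j$ and almost every $x\in\X$,
\[
\E\|\nabla_jF_i(x,\xi)\|^2\le\sigma_{ij}^2\big(1+B\|x-x^\star\|^2\big).
\]
\end{enumerate}}
\end{assumption}

An equilibrium exists by Rosen's theorem~\cite{rosen}. It satisfies $0\in g(x^\star)$ and is unique by (c). Unlike~\cite{dfr}, we assume neither smoothness nor a bound on the level of the costs. On the other hand, we require each cost to be Lipschitz in the actions of the other players. The number $\sigma_{ij}$ measures how strongly player $j$ affects the cost of player $i$. The lower bound on $B$ ensures that the class contains the quadratic games used in Lemma~\ref{lem:info}.

\paragraph{Feedback.} Fix $k\ge2$. Play proceeds in \emph{periods} of $k$ rounds, and an independent scenario $\xi$ is drawn for each period. In each round, one profile $x\in\X$ is played, and player $i$ observes the number $F_i(x,\xi)$. For $n=1$, this is the multi-point model of~\cite{djww}.

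A \emph{protocol} with horizon $T$ plays for $T$ periods and then outputs a point $\hat x\in\X$. It may be randomized, and each profile may depend on all costs observed so far by all players. Thus the definition covers any amount of communication. The \emph{risk} of a protocol is the supremum of $\E\|\hat x-x^\star\|^2$ over all games that satisfy Assumption~\ref{ass} with the given sets and constants. Let $T_k(\varepsilon)$ be the least horizon $T\geq1$ at which some protocol has risk at most $\varepsilon$.

\paragraph{Designs.} A \emph{design} is a tuple $U=(U_1,\dots,U_n)$ of matrices $U_j\in\R^{(k-1)\times d_j}$. One should think of the rows of $U_j$ as the displacements of player $j$ from her first action in the period. Set $s_{ij}=\sigma_{ij}^2/d_j$, and define
\begin{equation}\label{eq:lev}
C_i(U)=\sum_{j=1}^ns_{ij}U_jU_j^\top,\qquad \ell_i(U)=s_{ii}\tr\big(U_i^\top C_i(U)^+U_i\big),
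\end{equation}
where $^+$ denotes the pseudoinverse. Since $s_{ii}U_iU_i^\top\preceq C_i(U)$, we have $0\le\ell_i(U)\le\min\{k-1,d_i\}$. Roughly, $\ell_i(U)$ counts the directional derivatives that player $i$ can separate from the moves of the others.

Let $\LL_k\subset\R^n$ be the closed convex hull of the vectors $\ell(U)=(\ell_i(U))_i$. It is compact. It also contains each coordinate vector, since a single player may move in a single round. The central quantity of the paper is
\begin{equation}\label{eq:gamma}
\Gamma_k=\min_{\lambda\in\LL_k}\Gamma(\lambda),\qquad\text{where}\quad\Gamma(\lambda)=\sum_{i=1}^n\frac{d_i\sigma_{ii}^2}{\lambda_i}.
\end{equation}

Algorithm~\ref{alg} takes as input a finitely supported distribution $\nu$ on designs whose mean vector $\lambda=\E_{U\sim\nu}\ell(U)$ has positive entries. Multiplying a design by a positive scalar does not change $\ell(U)$, so we normalize the designs to satisfy $\sum_j\|U_j\|_F^2\le1$.

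\begin{algorithm}[t]
\caption{Multi-Point Derivative Free Gradient Play}\label{alg}
\KwInput{Horizon $T$, distribution $\nu$, step-sizes $\eta_t$, radius $\delta\in(0,r)$, number of scales $N$.}
Set $x^0=0$, $a=\delta/(2\sqrt d)$, and $\lambda=\E_{U\sim\nu}\ell(U)$\;
\For{$t=0,\dots,T-1$}{
Publicly draw $U\sim\nu$, and draw $\tau$ uniformly from $\{2^{-l}a/d:\ l=1,\dots,N\}$\;
\For{$i=1,\dots,n$ \textnormal{simultaneously}}{
Privately draw $z_i$ uniformly from $x_i^t+[-a,a]^{d_i}$, and a uniform orthogonal $O_i\in\R^{d_i\times d_i}$\;
Let $h_i^1,\dots,h_i^{k-1}$ be the rows of $U_iO_i$, and play $z_i,\ z_i+\tau h_i^1,\ \dots,\ z_i+\tau h_i^{k-1}$\;
Form $y_i\in\R^{k-1}$ with entries $\big(F_i(z+\tau h^q,\xi)-F_i(z,\xi)\big)/\tau$\;
Compute $\hat g_i=(\sigma_{ii}^2/\lambda_i)\,O_i^\top U_i^\top C_i(U)^+y_i$\;
Update $x_i^{t+1}=\proj_{(1-\delta/r)\X_i}(x_i^t-\eta_t\hat g_i)$\;
}}
\KwOutput{$x^T$}
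\end{algorithm}

All random draws in the algorithm are independent. Every profile played in period $t$ lies within distance $\delta$ of $x^t$, and is feasible because $(1-\delta/r)\X+\delta\BB\subseteq\X$. Each player uses only her own costs. The only coordination is the sequence of pairs $(U,\tau)$, a timetable that can be drawn before play begins.

\begin{theorem}[Informal]\label{thm:informal}
Under Assumption~\ref{ass}, for every $k\ge2$,
\[
T_k(\varepsilon)=(1+o(1))\,\frac{\Gamma_k}{\alpha^2\varepsilon}\qquad\text{as }\varepsilon\to0,
\]
and Algorithm~\ref{alg} attains this complexity with a suitable choice of inputs.
\end{theorem}

For a single player, \eqref{eq:gamma} gives $\Gamma_k=d\sigma_{11}^2/\min\{k-1,d\}$. This is the dimension dependence found in~\cite{djww}, here for strongly convex losses and with the sharp constant.

\section{Main Result}

We first analyze Algorithm~\ref{alg}, then prove the matching lower bound, and finally study the constant $\Gamma_k$.

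As in~\cite{dfr}, we regard the algorithm as stochastic gradient play on a smoothed game. A new difficulty is that line~8 removes the influence of the other players by linear algebra. This works only if the costs are nearly affine on the scale of the queries, which a Lipschitz function need not be at any prescribed scale. It is, however, nearly affine at most points and most scales. This principle goes back to Dorronsoro~\cite{dorronsoro}, and we prove the version we need. The use of a random base point together with a much smaller step is borrowed from~\cite{djww}.

For a Lipschitz function $\varphi$, write $\nabla^\tau\varphi(z)=\E\nabla\varphi(z+\tau v)$, where $v$ is uniform on $\BB$. We use $|\cdot|$ for the Lebesgue measure of a set.

\begin{lemma}[Linearity at a random scale]\label{lem:lin}
Let $\QQ=x+[-a,a]^d$ and $\QQ'=x+(1+\frac1d)[-a,a]^d$, and let $\varphi$ be Lipschitz on $\QQ'$. Draw $z$ uniformly from $\QQ$, and independently draw $\tau$ as in Algorithm~\ref{alg}. Then for every $h\in\BB$,
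\[
\E\left|\frac{\varphi(z+\tau h)-\varphi(z)}{\tau}-\la\nabla^\tau\varphi(z),h\ra\right|^2\le\frac{600\,d^3}{N}\cdot\frac1{|\QQ'|}\int_{\QQ'}\|\nabla\varphi\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\varphi$ has mean zero on $\QQ'$. Since $\tau\le a/(2d)$, the left side involves $\varphi$ only on $\QQ''=x+(1+\frac1{2d})[-a,a]^d$. Choose a $(2d/a)$-Lipschitz cutoff with values in $[0,1]$ that equals one on $\QQ''$ and vanishes off $\QQ'$. Let $u$ be its product with $\varphi$. The cube $\QQ'$ has side at most $4a$, so the Poincar\'e inequality gives
\[
\|\nabla u\|_{L^2(\R^d)}\le\Big(1+\frac{2d}{a}\cdot\frac{4a}{\pi}\Big)\|\nabla\varphi\|_{L^2(\QQ')}\le4d\,\|\nabla\varphi\|_{L^2(\QQ')}.
\]

Define $e_\tau(z)=(u(z+\tau h)-u(z))/\tau-\la\nabla^\tau u(z),h\ra$ for $z\in\R^d$. Its Fourier transform is $m_\tau\hat u$, where
\[
m_\tau(\omega)=\frac{e^{\mathrm i\tau\la\omega,h\ra}-1}{\tau}-\mathrm i\la\omega,h\ra\,b(\tau\omega),\qquad b(\omega)=\E e^{\mathrm i\la\omega,v\ra}.
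\]
We have $|1-b(\omega)|\le\|\omega\|$, and the divergence theorem gives $|b(\omega)|\le d/\|\omega\|$. Together with $|e^{\mathrm is}-1-\mathrm is|\le s^2/2$, these estimates yield
\[
|m_\tau(\omega)|\le\|\omega\|\min\Big\{\tfrac32\tau\|\omega\|,\ \frac{d+2}{\tau\|\omega\|}\Big\}.
\]
The square of the minimum is at most $\frac32(d+2)$, and along dyadic values of $\tau$ it decays geometrically with ratio $\frac14$ on each side of its peak. Summing over the $N$ scales gives $\sum_\tau|m_\tau(\omega)|^2\le4(d+2)\|\omega\|^2\le12d\|\omega\|^2$. By Plancherel's theorem,
\[
\sum_\tau\|e_\tau\|_{L^2}^2\le12d\,\|\nabla u\|_{L^2}^2\le192\,d^3\,\|\nabla\varphi\|^2_{L^2(\QQ')}.
\]
It remains to divide by $N|\QQ|$ and to use $|\QQ'|\le e|\QQ|$.
\end{proof}

In the next two lemmas, $K$ denotes a finite constant that may change from line to line. It depends only on $k$, $\nu$, the dimensions, and the constants in Assumption~\ref{ass}. In particular, it does not depend on the game, on $\delta$, or on $N$. We abbreviate $\Delta=\delta+N^{-1/2}$.

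\begin{lemma}[Gradient estimator]\label{lem:est}
Conditionally on $x^t=x$, the vector $\hat g=(\hat g_1,\dots,\hat g_n)$ satisfies
\[
\la\E\hat g,x-x^\star\ra\ge\alpha\|x-x^\star\|^2-K\Delta,\qquad
\E\|\hat g\|^2\le\Gamma(\lambda)\big(1+B\|x-x^\star\|^2\big)+K\Delta.
\]
\end{lemma}

\begin{proof}
Let $\zeta_{ij}\in\R^{d_j}$ be block $j$ of $\nabla^\tau F_i(z,\xi)$. These vectors depend only on $(z,\tau,\xi)$, so they are independent of $U$ and of the matrices $O_j$. Put
\[
\tilde y_i=\sum_jU_jO_j\zeta_{ij},
\]
and define $\tilde g_i$ by line~8 with $\tilde y_i$ in place of $y_i$. The normalization of $U$ gives $\|h^q\|\le1$, and $\QQ'\subseteq x+\delta\BB\subseteq\X$. Apply Lemma~\ref{lem:lin} to $F_i(\cdot,\xi)$ and each $h^q$, and then average over $\xi$ using (d). This gives $\E\|y_i-\tilde y_i\|^2\le K/N$. Since $\nu$ has finite support,
\begin{equation}\label{eq:close}
\E\|\hat g-\tilde g\|^2\le K/N.
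\end{equation}

We next compute the mean of $\tilde g$. Let $\tilde z=z+\tau v$, with $v$ uniform on $\BB$ and independent of everything else. The vector $\tilde z$ has a density and lies within distance $\delta$ of $x$. By (b), the identity $\nabla f_i=\E\nabla F_i(\cdot,\xi)$ holds almost everywhere. The matrices $O_j$ are independent, have mean zero, and satisfy $\E[O_j^\top AO_j]=\tr(A)I/d_j$ for every $A$. Hence
\[
\E\tilde g_i=\frac{\sigma_{ii}^2}{\lambda_i}\cdot\frac{\E\tr(U_i^\top C_i^+U_i)}{d_i}\,\E\zeta_{ii}=\E\zeta_{ii}=\E\nabla_if_i(\tilde z).
\]
Almost surely, the vector $G=(\nabla_if_i(\tilde z))_i$ belongs to $g(\tilde z)$, and $\|G\|\le K$ by (d). Using (c) and $0\in g(x^\star)$, we get
\begin{equation}\label{eq:drift}
\la\E\tilde g,x-x^\star\ra\ge\E\la G,\tilde z-x^\star\ra-K\delta\ge\alpha\|x-x^\star\|^2-K\delta.
\end{equation}

For the second moment, set $\beta=1+B(\|x-x^\star\|+\delta)^2$. Jensen's inequality and (d) give $\E\|\zeta_{ij}\|^2\le\beta\sigma_{ij}^2$. The cross terms in $\tilde y_i\tilde y_i^\top$ have mean zero, so
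\[
\E[\tilde y_i\tilde y_i^\top\mid U]=\sum_j\frac{\E\|\zeta_{ij}\|^2}{d_j}U_jU_j^\top\preceq\beta\,C_i(U).
\]
Because $O_i^\top$ preserves norms and $C_i^+C_iC_i^+=C_i^+$, it follows that
\begin{equation}\label{eq:var}
\E\|\tilde g_i\|^2\le\beta\,\frac{\sigma_{ii}^4}{\lambda_i^2}\,\E\tr(U_i^\top C_i^+U_i)=\beta\,\frac{d_i\sigma_{ii}^2}{\lambda_i}.
\end{equation}
Sum \eqref{eq:var} over $i$. The Cauchy--Schwarz inequality and \eqref{eq:close} transfer this bound and \eqref{eq:drift} from $\tilde g$ to $\hat g$, with an additional error of at most $KN^{-1/2}$.
\end{proof}

We choose the step-sizes to minimize the resulting one-step bound.

\begin{lemma}[Convergence]\label{lem:conv}
Write $\Gamma=\Gamma(\lambda)$, and define
\[
v_0=R^2,\qquad\eta_t=\frac{\alpha v_t}{\Gamma(1+Bv_t)},\qquad v_{t+1}=(1-\alpha\eta_t)v_t.
\]
Then $\E\|x^T-x^\star\|^2\le v_T+KT\Delta$. Moreover, $v_T>0$, and the decreasing function $\Phi(v)=1/v-B\log v$ satisfies $\Phi(v_T)\ge\Phi(R^2)+T\alpha^2/\Gamma$.
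\end{lemma}

\begin{proof}
Since $\lambda_i\le d_i$, we have $B\Gamma\ge\alpha^2$. Therefore $\alpha\eta_t<1$ and $v_t>0$. The point $x^\star$ is within distance $\delta R/r$ of $(1-\delta/r)\X$, and projection is nonexpansive. Hence
\[
\|x^{t+1}-x^\star\|^2\le\|x^t-\eta_t\hat g-x^\star\|^2+4R^2\delta/r.
\]
Set $u_t=\E\|x^t-x^\star\|^2$. Expanding the square and applying Lemma~\ref{lem:est} gives
\[
u_{t+1}\le(1-2\alpha\eta_t+B\Gamma\eta_t^2)u_t+\Gamma\eta_t^2+K\Delta.
\]
The coefficient of $u_t$ is at least $(1-\alpha\eta_t)^2\geq0$. It is at most one because $B\Gamma\eta_t\le\alpha$. The sequence $v_t$ satisfies the same recursion with equality and without the last term, and $u_0\le v_0$. Induction now gives $u_t\le v_t+Kt\Delta$.

Finally, $\Phi$ is convex with $\Phi'(v)=-(1+Bv)/v^2$. Thus
\[
\Phi(v_{t+1})\ge\Phi(v_t)-\alpha\eta_tv_t\Phi'(v_t)=\Phi(v_t)+\alpha^2/\Gamma.\qedhere
\]
\end{proof}

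We turn to the lower bound. For $\theta\in\X$ and $M\geq1$, consider the costs
\begin{equation}\label{eq:hardgame}
F_i(x,\xi)=\frac\alpha2\|x_i-\theta_i\|^2+\sum_{j=1}^n\sqrt{s_{ij}}\,\la\xi_{ij},x_j\ra+M\xi_{i0},
\end{equation}
where all $\xi_{ij}\in\R^{d_j}$ and $\xi_{i0}\in\R$ are independent standard Gaussians. This game satisfies Assumption~\ref{ass} with $x^\star=\theta$. We draw the coordinates of $\theta$ independently from the density $b^{-1}\cos^2(\pi u/2b)$ on $[-b,b]$, where $b=r/\sqrt d$. This density has Fisher information $\pi^2/b^2$.

In the \emph{test experiment}, a protocol plays this random game with one modification. In each period, the first cost reported to each player is replaced by an independent $N(0,M^2)$ variable, and her later costs are shifted by the same amount. Let $U^t$ be the design realized in period $t$, so that the rows of $U_j^t$ are the differences between the later actions of player $j$ and her first action.

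\begin{lemma}[Information bound]\label{lem:info}
Fix a protocol with horizon $T$, and let $\lambda=\frac1T\sum_t\E\,\ell(U^t)\in\LL_k$, with expectations taken in the test experiment. Then the risk of the protocol is at least
\[
\sum_{i=1}^n\frac{d_i\sigma_{ii}^2}{\alpha^2(T\lambda_i+c_i)}-\frac{K_0T}{M},
\]
where $c_i=\pi^2d\,\sigma_{ii}^2/(\alpha^2r^2)$ and $K_0=4R^2\sum_i\big(2\alpha R^2+R\sum_j\sigma_{ij}\big)$.
\end{lemma}

\begin{proof}
Condition on the past, on $\theta$, and on the vectors $\xi_{ij}$ of the current period. The true first cost of player $i$ then has law $N(\mu_i,M^2)$, where $\E|\mu_i|\le2\alpha R^2+R\sum_j\sigma_{ij}$. This law is within total variation distance $|\mu_i|/M$ of $N(0,M^2)$. Couple the true experiment with the test experiment period by period. Since $\|\hat x-\theta\|^2\le4R^2$, the two expected errors differ by at most $K_0T/M$. It therefore suffices to bound the error in the test experiment.

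Fix a period and a player $i$. Let $\omega_i\in\R^d$ be the vector $(\xi_{i1},\dots,\xi_{in})$ with $\alpha\theta_i/\sqrt{s_{ii}}$ subtracted from block $i$. Up to known quadratic terms, her cost differences are the entries of $V_i\omega_i$, where
\[
V_i=\big[\sqrt{s_{i1}}\,U_1\ \cdots\ \sqrt{s_{in}}\,U_n\big].
\]
Apply the Gram--Schmidt process to the rows of $V_i$ in the order they are played. This gives vectors $e^1,\dots,e^{k-1}$, where we set $e^q=0$ if row $q$ is a combination of earlier rows. Each $e^q$ is known before the costs of its round are revealed, and the new information in that round is $\la e^q,\omega_i\ra$. Write $e^q_i$ for block $i$ of $e^q$. If $e^q\ne0$, then
\[
\la e^q,\omega_i\ra=-\frac{\alpha}{\sqrt{s_{ii}}}\la e_i^q,\theta_i\ra+\epsilon^q .
\]
Given $\theta$ and all earlier observations, the variable $\epsilon^q$ is standard normal, and these variables are independent across players. Moreover, $\sum_qe^q(e^q)^\top=V_i^\top C_i(U)^+V_i$, since both sides are the projection onto the row space of $V_i$. The trace of diagonal block $i$ gives
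\begin{equation}\label{eq:gs}
\sum_q\|e_i^q\|^2=\ell_i(U).
\end{equation}

We now follow the proof of the van Trees inequality~\cite{gl}. Let $p_0$ be the prior density. The posterior density of $\theta$ is proportional to $p_0$ times the Gaussian likelihoods above. The gradient of its logarithm in $\theta_i$ is
\[
S_i=\nabla_i\log p_0(\theta)-\frac{\alpha}{\sqrt{s_{ii}}}\sum_{t}\sum_q\epsilon^{t,q}e_i^{t,q}.
\]
The posterior vanishes on the boundary of $[-b,b]^d$, so integration by parts gives $\E\la\hat x_i-\theta_i,S_i\ra=d_i$. Given $\theta$, the double sum consists of martingale differences. By \eqref{eq:gs},
\[
\E\|S_i\|^2=\frac{d_i\pi^2}{b^2}+\frac{\alpha^2T\lambda_i}{s_{ii}}=\frac{\alpha^2d_i}{\sigma_{ii}^2}(T\lambda_i+c_i).
\]
The Cauchy--Schwarz inequality yields $\E\|\hat x_i-\theta_i\|^2\ge d_i^2/\E\|S_i\|^2$. Summing over $i$ finishes the proof.
\end{proof}

\paragraph{The minimax complexity.} We can now state Theorem~\ref{thm:informal} precisely.

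\begin{theorem}[Main Result]\label{thm:main}
Under Assumption~\ref{ass}, for every $k\ge2$ and $\varepsilon\in(0,R^2)$,
\[
\frac{\Gamma_k}{\alpha^2\varepsilon}-\frac{\pi^2d\sum_i\sigma_{ii}^2}{\alpha^2r^2}\ \le\ T_k(\varepsilon)\ \le\ \left\lceil\frac{\Gamma_k}{\alpha^2\varepsilon}+\frac{B\Gamma_k}{\alpha^2}\log\frac{R^2}{\varepsilon}\right\rceil .
\]
The upper bound is attained by Algorithm~\ref{alg}.
\end{theorem}

\begin{proof}
Let $T$ be the right-hand side. By the definition of $\LL_k$, there is a finitely supported $\nu$ whose mean vector $\lambda$ has positive entries and satisfies $T\alpha^2/\Gamma(\lambda)>T\alpha^2/\Gamma_k-R^{-2}$. Lemma~\ref{lem:conv} gives $\Phi(v_T)>\Phi(\varepsilon)$, and hence $v_T<\varepsilon$. Taking $\delta$ small and $N$ large makes $v_T+KT\Delta\le\varepsilon$ for all games in the class at once.

Conversely, take any protocol with horizon $T$, and let $\lambda$ and $c=(c_i)_i$ be as in Lemma~\ref{lem:info}. Put $T_0=\sum_ic_i$. Since $\LL_k$ is convex and contains the coordinate vectors, it contains $(T\lambda+c)/(T+T_0)$. The risk is therefore at least
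\[
\frac{\Gamma_k}{\alpha^2(T+T_0)}-\frac{K_0T}M.
\]
Let $M\to\infty$ and rearrange.
\end{proof}

\paragraph{Two evaluations.} The \emph{externality digraph} $D$ has an arc $j\to i$ whenever $j\ne i$ and $\sigma_{ij}>0$. A set of players is \emph{acyclic} if it contains no directed cycle of $D$. We speak of the \emph{network case} when all $d_i=1$, all $\sigma_{ii}=1$, and $\sigma_{ij}=1$ on every arc. An undirected edge stands for two opposite arcs, so in an undirected graph the acyclic sets are the independent sets.

Let $a(D)$ be the largest size of an acyclic set. The \emph{fractional dichromatic number} $\vec\chi_f(D)$ is the least $c$ for which some random acyclic set contains each vertex with probability at least $1/c$; see~\cite{mw}.

\begin{corollary}[Two-point complexity]\label{cor:two}
The following hold.
\begin{enumerate}[label=\rm(\roman*),itemsep=2pt]
\item We have $\sum_id_i\sigma_{ii}^2\le\Gamma_2\le\big(\sum_i\sigma_{ii}\sqrt{d_i}\big)^2$. The first inequality is an equality if and only if $D$ is acyclic. The second is an equality if $\sigma_{ij}=\sigma_{jj}$ for all $i,j$.
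\item In the network case,
\[
\Gamma_2=\min_A\sum_{i=1}^n\frac1{\PP(i\in A)},
\]
where the minimum is over random acyclic sets $A$. Consequently $n^2/a(D)\le\Gamma_2\le n\,\vec\chi_f(D)$, with equality throughout when $D$ is vertex-transitive.
\end{enumerate}
\end{corollary}

The lower bound in (i) is the sum of the constants of $n$ isolated players. The upper bound is what the players get by taking turns.

\begin{proof}
For $k=2$, put $w_j=\|U_j\|^2$. Then $\ell_i(U)=s_{ii}w_i/\sum_js_{ij}w_j$, with $0/0=0$. Given an acyclic set $A$, order it so that all its arcs point forward. Give its members the weights $L,L^2,L^3,\dots$ in that order, and give the other players weight zero. As $L\to\infty$, the vector $\ell(U)$ tends to the indicator $\mathbf 1_A$. Hence $\mathbf 1_A\in\LL_2$.

(i) The lower bound holds because $\lambda_i\le1$ on $\LL_2$. It is an equality exactly when the all-ones vector belongs to $\LL_2$, which we have just shown for acyclic $D$. Suppose instead that $D$ has a cycle. In any design, a player $i$ of least weight on the cycle satisfies $\ell_i\le s_{ii}/(s_{ii}+s_{ij})$, where $j$ is her predecessor. The sum of $\ell_i$ over the cycle is thus below its length by a fixed positive amount. This excludes the all-ones vector from $\LL_2$.

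For the upper bound, take the probability vector $\lambda$ proportional to $(\sigma_{ii}\sqrt{d_i})_i$. If $\sigma_{ij}=\sigma_{jj}$ for all $i,j$, then $\sum_i\ell_i(U)\le1$ for every design, and the Cauchy--Schwarz inequality shows that this $\lambda$ is optimal.

(ii) We use a weighted form of the Caro--Wei argument~\cite{as}. Given a design, draw independent exponential variables $E_j$ with rates $w_j$, taking $E_j=\infty$ if $w_j=0$. Define
\begin{equation}\label{eq:clock}
A=\{i:\ E_i<\infty,\ \text{and } E_i<E_j\text{ for every arc } j\to i\}.
\end{equation}
The values $E_i$ strictly decrease along arcs inside $A$, so $A$ is acyclic. Also, $\PP(i\in A)=w_i/(w_i+\sum_{j\to i}w_j)=\ell_i(U)$. Thus $\LL_2$ is exactly the convex hull of the indicators of acyclic sets, which proves the formula.

The bound $\Gamma_2\ge n^2/a(D)$ follows from $\sum_i\PP(i\in A)\le a(D)$ and the Cauchy--Schwarz inequality. The bound $\Gamma_2\le n\vec\chi_f(D)$ follows from the definition of $\vec\chi_f$. If $D$ is vertex-transitive, the image of a largest acyclic set under a uniformly random automorphism shows that $\vec\chi_f(D)\le n/a(D)$.
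\end{proof}

\paragraph{The role of coordination.} Lemma~\ref{lem:info} also measures the loss from simpler ways of organizing the experiments. In the network case with $k=2$, call the distance between a player's two actions in a period her \emph{step}. Say that a class of protocols \emph{has constant at least $c$} if $\liminf_{T\to\infty}\alpha^2T\mathcal R_T\ge c$, where $\mathcal R_T$ is the infimum of the risks in the class at horizon $T$. In the next statement, each restriction is imposed whatever costs are observed.

\begin{corollary}[Simpler forms of coordination]\label{cor:coord}
Consider the network case with $k=2$.
\begin{enumerate}[label=\rm(\roman*),itemsep=2pt]
\item Suppose that $j\to i$ exactly when $j<i$, so that $\Gamma_2=n$. Protocols in which all players take steps of equal length have constant at least $n(n+1)/2$. Protocols in which a player moves only while those who affect her hold still have constant at least $n^2$.
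\item Suppose that $D$ is the complete bipartite graph with equal sides and $n\ge10$, so that $\Gamma_2=2n$. Protocols in which the players draw their steps from time-invariant laws, independently of each other and of the observations, have constant at least $n^2/(20\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we bound the vector $\lambda$ of Lemma~\ref{lem:info} uniformly in $M$ and $T$, and then let $M$ and $T$ tend to infinity in that order. In (i), equal steps give $\lambda_i\le1/i$. Holding still allows only one player to move per period, so $\sum_i\lambda_i\le1$.

In (ii), we have $\lambda_i=\PP(i\in A)$ for the set \eqref{eq:clock}, and the variables $E_j$ remain independent after averaging over the steps. Put $q=4\log n/n$ and $t_j=\inf\{t:\PP(E_j\le t)\ge q\}\in(0,\infty]$. Take a median of the numbers $t_j$ on each side, and let $t$ be the smaller of the two. One side then has at least $n/4$ players with $t_j\le t$, and the other side has at least $n/4$ players with $t_i\ge t$. Each of the latter satisfies
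\[
\lambda_i\le\PP(E_i<t)+\PP(E_j>t\text{ for all }j\to i)\le q+(1-q)^{n/4}\le\frac{5\log n}{n}.\qedhere
\]
\end{proof}

\paragraph{Computational hardness.} Taking turns is always within a factor $n$ of the two-point optimum. We now show that efficient protocols cannot guarantee much more. This applies to every protocol, whether or not it computes a timetable.

Consider the network case on an undirected graph, with $\X_i=[-1,1]$, $\alpha=B=r=1$, and $R=\sqrt n$. Since $n\le\Gamma_2\le n^2$, Theorem~\ref{thm:main} shows that risk $2\Gamma_2/T$ is attainable whenever $T\ge n^3$ and $n$ is large. By a \emph{polynomial time protocol} we mean a randomized Turing machine that receives the graph, writes its actions as rational numbers, reads binary digits of the resulting costs, and halts in time polynomial in $n$.

\begin{theorem}[Hardness of optimal two-point play]\label{thm:hard}
Fix $\gamma\in(0,1)$ and an integer $c\ge3$. Suppose that a polynomial time protocol with $k=2$ and horizon $T=n^c$ has risk at most $n^{1-\gamma}\Gamma_2/T$ on every sufficiently large graph. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.
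\end{theorem}

\begin{proof}
We use Zuckerman's theorem~\cite{zuckerman}: for every $\gamma'>0$, it is $\mathsf{NP}$-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\gamma'}$.

Let the graph have chromatic number $\chi$. A uniformly random color class shows that $\Gamma_2\le n\chi$. Run the protocol in the test experiment with an integer $M\geq K_0T^2$ that is polynomial in $n$. Here $c_i=\pi^2n$, so Lemma~\ref{lem:info} and the Cauchy--Schwarz inequality give
\[
\frac{2n^{2-\gamma}\chi}{T}\ge\frac{n^{1-\gamma}\Gamma_2+1}{T}\ge\frac{n^2}{T\sum_i\lambda_i+\pi^2n^2}.
\]
For $n\ge10$, this implies $\sum_i\lambda_i\ge n^\gamma/(2\chi)-1$.

Choose a period uniformly at random and form the set \eqref{eq:clock} from its design. This is an independent set of expected size $\sum_i\lambda_i$. Its size is at most $n$, so it is at least $\sum_i\lambda_i-1$ with probability at least $1/(n+1)$.

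The whole trial can be simulated in polynomial time with exponentially small error in total variation. Indeed, the actions have polynomial bit length, and only polynomially many digits of the costs are read. Moreover, the reported costs contain a Gaussian term, so each is unlikely to be extremely close to a rounding threshold. More precisely, a first cost is $N(0,M^2)$, and given the past and $\theta$, a second cost either repeats the first or is Gaussian with variance at least $2^{-\mathrm{poly}(n)}$. It therefore suffices to sample all random variables to polynomially many bits.

Repeat the trial polynomially often and keep the largest independent set found, or a single vertex if that is larger. With overwhelming probability, its size is at least
\[
\max\Big\{1,\ \frac{n^\gamma}{2\chi}-2\Big\}\ge\frac{n^\gamma}{6\chi}.
\]
Give this set one color, delete it, and continue with the remaining graph, whose chromatic number is at most $\chi$. Once only a constant number of vertices remain, color them individually. Reducing the number of vertices from $h$ to $h/2$ takes $O(\chi h^{1-\gamma})$ colors, so the total is $O(\chi n^{1-\gamma})$. This is a randomized polynomial time approximation within $n^{1-\gamma/2}$ for large $n$.
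\end{proof}

\paragraph{More than two evaluations.} In the network case, we always have $n\le\Gamma_k\le\Gamma_2\le n^2$. Our last result shows that a bounded number of evaluations can move the constant from almost the top of this range to the bottom.

\begin{theorem}[The power of additional evaluations]\label{thm:gap}
For every $\gamma\in(0,1)$ there is an integer $k$ with the following property. For all sufficiently large $n$, there is an undirected graph on $n$ vertices for which, in the network case,
\[
\Gamma_k\le n+1\qquad\text{and}\qquad\Gamma_2\ge n^{1-\gamma}\,\Gamma_k .
\]
\end{theorem}

We need a graph with only small independent sets, together with a matrix of bounded rank that equals one on the diagonal and is tiny on the edges. We build both from an indefinite quadratic form. Distance graphs of such forms are known to have large chromatic number~\cite{bm,davies}. The next lemma is a quantitative statement of this kind, proved by the spectral method for independent sets~\cite{bdov}.

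Fix an integer $p\ge2$. Let $\Omega=[0,1]^{2p+1}$, and define $Q(u,w)=\|u\|^2-\|w\|^2$ for $(u,w)\in\R^{p+1}\times\R^p$. Given $\rho,\vartheta\in(0,1]$, call two points $z,z'\in\Omega$ \emph{linked} if
\[
\rho^2\le Q(z-z')\le(1+\vartheta)\rho^2.
\]
This relation is symmetric, and no point is linked to itself. Let $\mathcal N(z)$ be the set of points of $\Omega$ linked to $z$.

\begin{lemma}[Large sets contain many links]\label{lem:link}
There is $\rho_0>0$, depending only on $p$, such that the following holds for all $\rho\le\rho_0$ and $\vartheta\in(0,1]$. Every measurable set $A\subseteq\Omega$ with $|A|\ge\rho^{p-1}$ contains a point $z$ with $|\mathcal N(z)\cap A|\ge\vartheta\rho^{2p+1}$.
\end{lemma}

\begin{proof}
In this proof, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. Draw independently a standard Gaussian $w\in\R^p$, a uniform orthogonal matrix $O$ of size $p+1$, and a number $s>0$ whose square is uniform on $[\rho^2,(1+\vartheta)\rho^2]$. Set
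\[
Z=\big(O(w,s),\,w\big),
\]
so that $Q(Z)=s^2$. Given $w$, the first component $u$ is rotation invariant, and $\|u\|^2$ is uniform on an interval of length $\vartheta\rho^2$. Its conditional density on its support is $C/(\vartheta\rho^2\|u\|^{p-1})$. Since $\|u\|\ge\rho$, the vector $Z$ has a density $\mu$ with
\begin{equation}\label{eq:dens}
\mu\le\frac{C}{\vartheta\rho^{p+1}}.
\end{equation}

Next we bound its characteristic function from below. Fix $(\phi,\psi)\in\R^{p+1}\times\R^p$, and write $O^\top\phi=(\omega,\omega_0)\in\R^p\times\R$. This vector is uniform on the sphere of radius $\|\phi\|$. Integrating out $w$ and using the symmetry $\omega_0\mapsto-\omega_0$, we find
\[
\hat\mu(\phi,\psi)=\E\Big[e^{-\|\omega+\psi\|^2/2}\cos(s\omega_0)\Big].
\]
Since $s\le\sqrt2\rho$, the integrand can be negative only if $|\omega_0|>1/\rho$. The density of $\omega$ equals $C/(\|\phi\|^{p-1}|\omega_0|)$, where $|\omega_0|=(\|\phi\|^2-\|\omega\|^2)^{1/2}$. On the region $|\omega_0|>1/\rho$, this density is at most $C\rho^p$. Integrating the Gaussian factor over that region gives
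\[
\hat\mu\ge-C\rho^p\quad\text{everywhere.}
\]

Because $\E\|Z\|^2\le2p+2$ and $A\subseteq\Omega$, we have $\hat\mu\ge\frac12$ and $|\widehat{\mathbf 1_A}|\ge|A|/2$ on a ball of radius $c$ about the origin. Plancherel's theorem now yields
\[
\int_A\int_A\mu(z-z')\,dz'\,dz=(2\pi)^{-(2p+1)}\int|\widehat{\mathbf 1_A}|^2\hat\mu\ \ge\ c|A|^2-C\rho^p|A|.
\]
If $|A|\ge\rho^{p-1}$ and $\rho$ is small, the right side is at least $c|A|^2/2$. Some $z\in A$ therefore satisfies $\int_A\mu(z-z')\,dz'\ge c|A|/2$. The integrand vanishes unless $z'\in\mathcal N(z)$, so \eqref{eq:dens} gives $|\mathcal N(z)\cap A|\ge c\,\vartheta\rho^{2p}$. This is at least $\vartheta\rho^{2p+1}$ for small $\rho$.
\end{proof}

To pass to a finite graph, we combine a randomized graph product~\cite{bs} with the container argument of Kleitman and Winston~\cite{kw}.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose $p$ with $\frac{5p+1}{p(p-1)}<\gamma$. For large $n$, set
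\[
\rho=n^{-1/(p(p-1))},\qquad\vartheta=\rho^{3p},\qquad\kappa=\vartheta\rho^{2p+1}=\rho^{5p+1}.
\]
Give each vertex $i$ a label $(z_i^1,\dots,z_i^p)$, drawn independently and uniformly from $\Omega^p$. Join $i$ and $j$ if $z_i^l$ and $z_j^l$ are linked for at least one index $l$.

\emph{Step 1: many evaluations remove the interference.} Define the $n\times n$ matrix
\[
H_{ij}=\prod_{l=1}^p\Big(1-\frac{Q(z_i^l-z_j^l)}{\rho^2}\Big)^{p^2}.
\]
Expanding $Q$ shows that each matrix in parentheses has rank at most $2p+3$. Rank is submultiplicative under entrywise products, so $H$ has rank at most $(2p+3)^{p^3}$. Let $k=(2p+3)^{p^3}+1$, and factor $H_{ij}=\la v_i,u_j\ra$ with $u_j,v_i\in\R^{k-1}$.

Clearly $H_{ii}=1$. For large $n$, each expression in parentheses has absolute value at most $(p+2)/\rho^2\le\rho^{-3}$. For a linked pair, its absolute value is at most $\vartheta$. On every edge, therefore,
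\[
|H_{ij}|\le\big(\vartheta\rho^{-3(p-1)}\big)^{p^2}=\rho^{3p^2}\le1/n.
\]
Use the design $U_j=u_j$. Since $u_i$ lies in the range of $C_i=u_iu_i^\top+\sum_{j\to i}u_ju_j^\top$, the Cauchy--Schwarz inequality gives
\[
\ell_i(U)=u_i^\top C_i^+u_i\ge\frac{\la v_i,u_i\ra^2}{v_i^\top C_iv_i}=\frac1{1+\sum_{j\to i}H_{ij}^2}\ge\frac1{1+1/n}.
\]
Hence $\Gamma_k\le n+1$ for every choice of labels.

\emph{Step 2: independent sets lie in small containers.} For a set $S$ of vertices and an index $l$, define
\[
\mathcal N_l(S)=\bigcup_{i\in S}\mathcal N(z_i^l),\qquad
A_l(S)=\big\{z\in\Omega\setminus\mathcal N_l(S):\ |\mathcal N(z)\setminus\mathcal N_l(S)|<\kappa\big\}.
\]
Every $z\in A_l(S)$ satisfies $|\mathcal N(z)\cap A_l(S)|<\kappa$. Lemma~\ref{lem:link} therefore forces $|A_l(S)|<\rho^{p-1}$.

Let $I$ be an independent set, and fix $l$. Start with $S_l=\emptyset$. As long as some $i\in I$ satisfies $|\mathcal N(z_i^l)\setminus\mathcal N_l(S_l)|\ge\kappa$, add it to $S_l$. Since $|\Omega|=1$, this stops after at most $1/\kappa$ steps. At that point $z_i^l\in A_l(S_l)$ for every $i\in I$, because independence rules out $z_i^l\in\mathcal N_l(S_l)$. Thus all labels of $I$ lie in the container
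\[
A_1(S_1)\times\cdots\times A_p(S_p),
\]
whose measure is at most $\rho^{p(p-1)}=1/n$.

\emph{Step 3: containers hold few vertices.} Put $L=p/\kappa$ and $J=\lceil2L\log(n+1)\rceil$. There are at most $(n+1)^L$ tuples $(S_1,\dots,S_p)$ of vertex sets of size at most $1/\kappa$. Fix one, and condition on the labels of its at most $L$ vertices. This determines the container. The other labels fall into it independently, each with probability at most $1/n$. The probability that at least $J$ of them do so is at most
\[
\binom nJn^{-J}\le\frac1{J!}\le e^{-J}\le(n+1)^{-2L}.
\]
By the union bound, some choice of labels makes every independent set have size at most
\[
L+J=O\big(n^{(5p+1)/(p(p-1))}\log n\big).
\]
For large $n$, this is at most $n^\gamma/2$. Corollary~\ref{cor:two} then gives $\Gamma_2\ge2n^{2-\gamma}\ge n^{1-\gamma}\Gamma_k$.
\end{proof}

\section{Discussion and Future Directions}

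With multi-point feedback, the efficiency of learning is limited by how many players can experiment at once without corrupting each other's measurements. This limit is separate from strategic interaction. In the games \eqref{eq:hardgame}, the expected cost of each player does not depend on the others at all, and yet these games determine the minimax constant of the whole class.

Our upper bound relies on two features of the model. First, all randomness within a period is shared and the costs are observed exactly, so the players can use extremely small steps. If each evaluation also carried independent measurement noise, widely separated scales would have a price. It would be useful to know how the complexity then interpolates between Theorem~\ref{thm:main} and the one-point rate of~\cite{dfr}. Second, the timetable is computed from known bounds $\sigma_{ij}$. One may ask whether players can learn a good timetable from their own costs. Theorem~\ref{thm:hard} limits what efficient rules can achieve on general networks, but it leaves room for structured ones.

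The case $k\ge3$ also raises questions. The value of $k$ in Theorem~\ref{thm:gap} is very large, and we do not know the least $k$ that beats two evaluations by a power of $n$. Nor do we know whether Theorem~\ref{thm:hard} extends to every fixed $k$. Our proof extracts a large independent set from a good protocol, and Theorem~\ref{thm:gap} shows that for large $k$ no such set need exist.

\end{document}
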